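\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Grounded Forts and the Complexity of Modal Strong Structural Controllability for Networks with Dynamical Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a network of linear subsystems with a zero/nonzero/arbitrary pattern, in which certain \emph{constrained} subsystems are known to have no eigenvalue in a set $\Delta\subseteq\C$. Mousavi, Kouvelas, and Johansson gave a sufficient zero forcing condition for every eigenvalue in $\Delta$ to be controllable in every realization, and treated necessity only for scalar nodes. This article gives necessary and sufficient conditions for nodes of higher dimension, with arbitrary coupling and input patterns. Let $\Delta$ be closed, omit some real number, and either be real or contain a nonzero real number; stabilizability is the main example. Suppose that each strongly connected component of each constrained subsystem has at most two states, or has symmetrically placed fixed zeros, none on the diagonal. We prove that the only obstructions are then vertex sets that we call grounded forts. If each such component has at most two states or no fixed zero, a coloring process decides the property in linear time. With three-state subsystems, the problem is coNP-complete. We also give exact conditions for all networks when $\Delta$ is a countable real set, and for all $\Delta$ when the nodes are scalar. For scalar nodes, the problem takes linear time if $\Delta$ is real or contains a nonzero real number, and is coNP-hard for every other $\Delta$.
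\end{abstract}

\section{Introduction}

The interconnection pattern of a large dynamical network is often known even when its weights are not. Strong structural controllability asks that every linear time-invariant (LTI) system with the given pattern be controllable. This can be more than an application needs, since only some modes may matter. It can also ignore available information, such as the stability of the individual subsystems.

Mousavi, Kouvelas, and Johansson \cite{MKJ} addressed both points by introducing modal strong structural controllability. One fixes a set $\Delta\subseteq\C$, keeps only the realizations in which designated subsystems have no eigenvalue in $\Delta$, and requires the eigenvalues of the network in $\Delta$ to be controllable. For the closed right half-plane, this asks whether a network with some stable subsystems is stabilizable for all weights.

The main theorem of \cite{MKJ} gives a sufficient condition, in which each subsystem is colored as a whole. Here we seek conditions that are also necessary. The difficulty is that a spectral constraint ties together all entries of a subsystem. An uncontrollable realization can therefore no longer be built one column at a time.

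\subsection{Literature Review}

The study of strong structural controllability began with \cite{MY}. Zero forcing, which originated in the minimum rank problem \cite{AIM}, was connected to it in \cite{MZC,TD}. Jia \emph{et al.}\ \cite{JWTC} characterized the property for zero/nonzero/arbitrary patterns by coloring two graphs. Networks of structured single-input single-output nodes were treated in \cite{JSWCT}, and multivariable nodes in \cite{NLJJ}. These exact results impose no spectral constraints on the nodes. For sign patterns, sufficient conditions on real modes appear in \cite{MHM}, and hardness results in \cite{Tsa}. Our hardness results prescribe no signs.

The closest work is \cite{MKJ}, whose model we adopt. Its Theorem~1 is the sufficient condition mentioned above. Its Theorem~2 states a converse for networks of one-dimensional subsystems (N1DSs) when $\Delta\cap\R\neq\emptyset$. That converse needs a correction, given in Section~\ref{compare}.

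Several of our tools are known. Forts, the obstructions to zero forcing, come from \cite{FH,BFH}. Using the indicator vector of the uncolored vertices as an eigenvector is a standard device, also used in \cite{MKJ}. Choosing independent representatives goes back to Rado \cite{Rado}, and our spanning tree condition is of the kind found in hypergraphic matroids \cite{FKK}. Section~\ref{countable} uses the idea of fixed modes \cite{WD}. The question of which patterns contain a stable matrix was studied in \cite{Bel}, and for symmetric patterns in \cite{KB}. For general patterns, neither graph condition of \cite{Bel} is exact \cite{PRP}.

\subsection{Main Contributions}

A \emph{cell} is a strongly connected component of a spectrally constrained subsystem. None of our criteria restricts the couplings, the inputs, or the unconstrained subsystems. A central role is played by the hypothesis
\begin{equation}
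\Delta\subseteq\R\quad\text{or}\quad \Delta\cap(\R\setminus\{0\})\neq\emptyset. \tag{H}
\end{equation}
Call $\Delta$ \emph{standard} if it is closed, satisfies (H), and does not contain all of $\R$. Examples are $\{\Re z\geq0\}$, $\{|z|\geq1\}$, and compact real intervals. The contributions are as follows.

\begin{enumerate}
\item The absence of grounded forts is sufficient for every network and every $\Delta$. For standard $\Delta$, it is also necessary if each cell has at most two vertices, or has all self-loops and a symmetric edge set. Symmetry is not needed if $\Delta$ is also bounded (Theorem~\ref{main}).
\item For countable $\Delta\subseteq\R$, we give an exact condition with no restriction on the network (Theorem~\ref{count}).
\item For standard $\Delta$, a linear-time coloring process is exact if each cell has at most two vertices or no fixed zero (Theorem~\ref{color}). This settles stabilizability for all networks of second-order nodes, and for unstructured stable nodes of any order. On every network, the process succeeds whenever the test of \cite{MKJ} does (Proposition~\ref{dom}).
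\item For N1DSs, we obtain an exact condition for every $\Delta$ (Theorems~\ref{color} and~\ref{phase}).
\item Unless $\mathrm{P}=\mathrm{NP}$, two of these restrictions are unavoidable for a polynomial-time test. Third-order nodes make the problem coNP-complete for every standard $\Delta$, and N1DSs are coNP-hard whenever (H) fails (Theorem~\ref{hard}).
\end{enumerate}

We do not characterize stabilizability for cells with arbitrary patterns. Example~\ref{limit} shows that grounded forts alone cannot do so.

\subsection{Outline}

Section~\ref{prelim} describes the model and the problems. Section~\ref{graphs} defines grounded forts and the coloring process. Section~\ref{results} contains the results and their proofs, and Section~\ref{concl} lists what remains open.

\section{Preliminaries}\label{prelim}

We write $e_j$ for a unit vector, $\mathbf{1}_W$ for the indicator of a set $W$, $A[K]$ for the principal submatrix of $A$ on $K$, and $\overline{\Delta}$ for the topological closure of $\Delta$. A square matrix \emph{avoids} a set if it has no eigenvalue in that set.

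\subsection{Definitions}

\emph{Pattern matrices:} For a matrix $\cA$ with entries in $\{0,*,?\}$, the class $\cP(\cA)$ consists of the real matrices that vanish at each $0$ and are nonzero at each $*$. Entries at a $?$ are unrestricted.

\emph{Graphs:} Our directed graphs may have loops, and each edge is either \emph{strong} or \emph{weak}. The entry in row $j$ and column $c$ of a matrix corresponds to the edge $(c,j)$, which makes $j$ an out-neighbor of $c$.

\emph{Column selection:} Suppose that the columns of a square matrix are chosen independently from given nonempty sets. Since the determinant is multilinear, whether some choice is nonsingular depends only on the linear spans of these sets. We call this the \emph{selection principle}.

\subsection{LTI Networks and Modal Strong Structural Controllability}

Consider the network
\begin{equation}
\dot x=Ax+Bu,\qquad A\in\cP(\cA),\quad B\in\cP(\cB),
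\end{equation}
with $N$ states and $M$ inputs. The state vertices $V=\{1,\dots,N\}$ are partitioned into subsystems, or nodes, $V_1,\dots,V_n$. The columns of $\cQ=[\cA\ \ \cB]$ are indexed by $V\cup U$, where $U$ is the set of input vertices. In \cite{MKJ}, each vertex of a \emph{control subsystem} has its own input, which is a column of $\cB$ with a single $*$ and zeros elsewhere. We allow any $\cB$.

Fix a nonempty $\Delta\subseteq\C$ and a vector $f\in\{*,?\}^n$. Subsystem $k$ is \emph{constrained} if $f(k)=*$. Let
\begin{equation}
\cS=\{A\in\cP(\cA)\mid A[V_k]\text{ avoids }\Delta\text{ if }f(k)=*\}.
\end{equation}
We assume throughout that $\cS\neq\emptyset$. The following is the notion of \cite{MKJ}, written in Popov--Belevitch--Hautus form.

\begin{deff}
The network is \emph{$\Delta$-SSC} if there are no $A\in\cS$, $B\in\cP(\cB)$, $\lambda\in\Delta$, and nonzero $\nu\in\C^N$ with
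\begin{equation}
\nu^T[A-\lambda I\ \ B]=0. \label{pbh}
\end{equation}
\end{deff}

For $\Delta=\{\mu\}\subset\R$, the model of \cite{MKJ} also allows $f(k)=0$, meaning $A[V_k]=\mu I$. This reduces to our setting. If $\mu=0$, replace the pattern of that block by zero. If $\mu\neq0$, scale the columns of $A-\mu I$ by nonzero reals. This preserves (\ref{pbh}) and the nonsingularity of the diagonal blocks. The scaled matrices form exactly a class $\cS$ for $\Delta=\{0\}$. Its pattern is obtained from $\cA$ by changing each diagonal $0$ to $*$ and every other diagonal entry to $?$, and then setting the blocks with $f(k)=0$ to zero.

\subsection{Cells}

A \emph{cell} is the vertex set of a strongly connected component of the graph of $\cA[V_k]$, where $f(k)=*$. By block triangularity, a matrix $A\in\cP(\cA)$ lies in $\cS$ if and only if $A[K]$ avoids $\Delta$ for every cell $K$. A cell $K$ is
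\begin{itemize}
\item \emph{looped} if $\cA(v,v)\neq0$ for all $v\in K$;
\item \emph{reciprocal} if $\cA(v,w)\neq0$ implies $\cA(w,v)\neq0$ on $K$;
\item \emph{full} if $\cA[K]$ has no entry $0$.
\end{itemize}
Here ``$\neq0$'' means $*$ or $?$. The weights in a reciprocal cell need not be symmetric.

We make one \emph{normalization}. Let $|K|=2$, and suppose either that $\R\subseteq\Delta$, or that $0\in\Delta$ and $K$ is not looped. Then $A[K]$ is not triangular for any $A\in\cS$. In this case we set both off-diagonal entries of $\cA[K]$ to $*$, which does not change $\cS$.

\subsection{Problem Formulation}

\emph{Problem 1:} Find combinatorial conditions that are both necessary and sufficient for a network to be $\Delta$-SSC.

\emph{Problem 2:} For a fixed $\Delta$, determine the complexity of deciding this property from the pattern, the partition, and $f$.

\section{Grounded Forts and Coloring Process}\label{graphs}

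This section introduces the graph notions used in our criteria.

\subsection{$\lambda$-Graphs}

For $\lambda\in\C$, the graph $G_\lambda$ has vertex set $V\cup U$ and an edge $(c,j)$ whenever $\cQ(j,c)\neq0$. If $\lambda\neq0$, all missing loops on $V$ are added. An edge $(c,j)$ with $c\neq j$ is strong if $\cQ(j,c)=*$. A loop at $v$ is strong in the following cases:
\begin{itemize}
\item[] (L1) $\lambda=0$ and $\cA(v,v)=*$;
\item[] (L2) $\lambda\neq0$ and $\cA(v,v)=0$;
\item[] (L3) $v$ lies in a two-vertex cell $\{v,w\}$ with $\cA(w,w)=0$, and no real $2\times2$ matrix of trace $\lambda$ avoids $\Delta$.
\end{itemize}
All other edges are weak. Let $O_\lambda(c)$ be the set of out-neighbors of $c$ in $G_\lambda$.

In case (L3), $A(v,v)$ is the trace of the cell, so it differs from $\lambda$. Hence, for all $A\in\cS$ and $B\in\cP(\cB)$, the matrix $[A-\lambda I\ \ B]$ vanishes at the non-edges of $G_\lambda$ and is nonzero at its strong edges.

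There are at most three distinct graphs $G_\lambda$, since those with $\lambda\neq0$ differ only through the trace clause of (L3). For the closed right half-plane, only $G_0$ and $G_1$ occur as $\lambda$ ranges over $\Delta$.

\subsection{Grounded Forts}

A nonempty set $W\subseteq V$ is a \emph{fort} of $G_\lambda$ if, whenever a vertex of $V\cup U$ has exactly one edge into $W$, that edge is weak.

Let $K$ be a cell. A vertex $c\in K$ is an \emph{outlet} for $W$ if it has an out-neighbor in $W\setminus K$. Adjoin to $K$ a new vertex $g$, the \emph{ground}. The \emph{links} of $c$ are the following unordered pairs, where $j$ and $j'$ range over $O_\lambda(c)\cap K$:
\begin{itemize}
\item if $c$ is an outlet, all pairs $\{j,g\}$;
\item otherwise, the pairs $\{j,g\}$ with $j\notin W$, and the pairs $\{j,j'\}$ with distinct $j,j'\in W$.
\end{itemize}

\begin{deff}
The set $W$ is \emph{grounded at $K$} if each $c\in K$ can choose one of its links so that the chosen links form a spanning tree of $K\cup\{g\}$. A \emph{grounded fort} is a fort that is grounded at every cell.
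\end{deff}

If $W$ meets $K$ and is grounded at $K$, then $K$ has an outlet. Otherwise, no link would join $W\cap K$ to the rest of $K\cup\{g\}$.

\subsection{Coloring Process}

Start with all vertices of $V$ white, and apply the following rules in $G_\lambda$ until no color changes.
\begin{itemize}
\item[] (R1) If a vertex has exactly one white out-neighbor, and the edge to it is strong, color that out-neighbor black.
\item[] (R2) If no edge leads from a cell $K$ to a white vertex outside $K$, color all of $K$ black.
\end{itemize}
We call $G_\lambda$ \emph{colorable} if all of $V$ becomes black. Rule (R1) is the rule of \cite{JWTC}. Rule (R2) adapts the self-forcing step of \cite{MKJ} to cells and to individual white vertices.

\section{Main Results}\label{results}

We first prove the exact criteria under (H) and compare them with earlier work. We then turn to nonreal modes and to complexity.

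\subsection{Modal Strong Structural Controllability}

Fix $\lambda$, $W$, and a cell $K$. For $c\in K$, let $T_c\subseteq\C^K$ be the space of vectors that are supported on $O_\lambda(c)\cap K$ and, if $c$ is not an outlet, have sum zero on $W\cap K$.

\begin{lem}\label{tree}
The set $W$ is grounded at $K$ if and only if some nonsingular matrix has its column $c$ in $T_c$ for every $c\in K$. Such a matrix can be taken real.
\end{lem}

\textbf{Proof.} Put $e_g=0$, and represent a link $\{j,j'\}$ by the vector $e_j-e_{j'}$, with either sign. The link vectors of $c$ span $T_c$. By the selection principle, it suffices to consider matrices of link vectors. Such a matrix is the incidence matrix of a graph with $|K|$ edges on $K\cup\{g\}$, with row $g$ deleted. It is nonsingular exactly when that graph is a spanning tree. \carre

\begin{lem}\label{support}
If (\ref{pbh}) holds with $A\in\cS$, $B\in\cP(\cB)$, $\lambda\in\Delta$, and $\nu\neq0$, then the support $W$ of $\nu$ is a grounded fort of $G_\lambda$.
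\end{lem}

\textbf{Proof.} No column of (\ref{pbh}) can have exactly one nonzero term, so $W$ is a fort. Let $D$ be diagonal, with $D(j,j)=\nu(j)$ on $W$ and $D(j,j)=1$ elsewhere. For a cell $K$, the matrix $D[K](A[K]-\lambda I)$ is nonsingular. If $c\in K$ is not an outlet, column $c$ of (\ref{pbh}) says that column $c$ of this matrix has sum zero on $W\cap K$. Now apply Lemma~\ref{tree}. \carre

For the converse, fix a \emph{real} $\lambda\in\Delta$ and a fort $W$ of $G_\lambda$. These remain fixed through Lemma~\ref{recip}. We look for a solution of (\ref{pbh}) with $\nu=\mathbf{1}_W$. For $c\in V\cup U$, let $X_c$ be the affine space of vectors $a\in\R^N$ that vanish where column $c$ of $\cQ$ is $0$ and satisfy
\begin{equation}
\sum_{j\in W}a(j)=\lambda\mathbf{1}_W(c). \label{col}
\end{equation}
Call $a\in X_c$ \emph{admissible} if it is nonzero wherever that column has a $*$.

A cell $K$ is \emph{realizable} if admissible columns $a_c\in X_c$, $c\in K$, can be chosen whose $K\times K$ block avoids $\Delta$. Let $L_K$ be the affine space of real $K\times K$ matrices $R$ that vanish at the zeros of $\cA[K]$ and satisfy
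\begin{equation}
\sum_{j\in W\cap K}R(j,c)=\lambda\mathbf{1}_W(c)\quad\text{for each non-outlet }c. \label{loc}
\end{equation}
A matrix in $L_K$ is allowed to vanish at a $*$.

\begin{lem}\label{glue}
(i) Each $X_c$ contains an admissible vector.
(ii) If every cell is realizable, the network is not $\Delta$-SSC.
(iii) A cell $K$ is realizable if some $R\in L_K$ avoids $\overline{\Delta}$, or if almost every $R\in L_K$ avoids $\Delta$.
\end{lem}

\textbf{Proof.} (i) Let $J=\{j\in W\mid\cQ(j,c)\neq0\}$ and $\tau=\lambda\mathbf{1}_W(c)$. If $|J|\geq2$, then $\tau$ is a sum of $|J|$ nonzero reals. Thus only two obstructions are possible.

The first is $J=\emptyset$ and $\tau\neq0$. Then $c\in W$, $\lambda\neq0$, and $\cA(c,c)=0$. The loop at $c$ is its only edge into $W$, and it is strong by (L2).

The second is $J=\{j\}$, $\cQ(j,c)=*$, and $\tau=0$. Then $\lambda=0$ or $c\notin W$, so $(c,j)$ is the only edge from $c$ into $W$. It is strong, by (L1) if $j=c$. Both cases contradict the definition of a fort.

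(ii) Use the realizing columns on the cells and any admissible columns elsewhere. The resulting pair has $A\in\cS$ and $B\in\cP(\cB)$, and it satisfies (\ref{pbh}) with $\nu=\mathbf{1}_W$.

(iii) Restriction to the rows in $K$ is an affine map from $\prod_{c\in K}X_c$ to $L_K$. It is onto: for a non-outlet, (\ref{col}) and (\ref{loc}) coincide, and for an outlet, (\ref{col}) can be met by an entry in $W\setminus K$. Under either hypothesis, the matrices avoiding $\Delta$ contain a set of positive measure in $L_K$. In the first case, this follows from continuity of the eigenvalues. The preimage of this set also has positive measure. By (i), the inadmissible choices lie in finitely many proper affine subspaces, so they do not cover the preimage. Here a one-point space carries the unit mass. \carre

\begin{lem}\label{small}
Let $K$ be a cell that is disjoint from $W$ or has an outlet. If $|K|=1$, or if $|K|=2$ and $\Delta$ is closed, then $K$ is realizable.
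\end{lem}

\textbf{Proof.} Take $A\in\cS$ and put $R_0=A[K]$.

Let $K=\{v\}$ and $\alpha=A(v,v)$. If $v\notin W$, take an admissible column and reset its entry $v$ to $\alpha$. If $v\in W$, then $v$ is an outlet. Set $a(v)=\alpha$, and split $\lambda-\alpha\neq0$ into nonzero entries at the out-neighbors of $v$ in $W\setminus\{v\}$. The entries outside $W$ do not occur in (\ref{col}) and can be chosen to fit the pattern.

Now let $|K|=2$. By Lemma~\ref{glue}(iii), we need one matrix in $L_K$ that avoids $\Delta$. If $W\cap K=\emptyset$, or if both vertices are outlets, $R_0$ will do. Otherwise $K=\{c,o\}$, where $o$ is an outlet and $c$ is not, and (\ref{loc}) is a single equation. There are three cases.

(a) $W\cap K=\{c,o\}$. The equation is $R(c,c)+R(o,c)=\lambda$. We cannot have both $\cA(c,c)=0$ and $\lambda=0$. Indeed, $(c,o)$ would then be the only edge from $c$ into $W$, and it would be strong by the normalization. So a small perturbation of $R_0$, respecting the fixed zeros and still avoiding $\Delta$, has $R(c,c)\neq\lambda$ and $R(o,c)\neq0$. A diagonal similarity then changes $R(o,c)$ to $\lambda-R(c,c)$.

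(b) $W\cap K=\{o\}$. The equation is $R(o,c)=0$. Since $W$ is a fort, $(c,o)$ is weak, so the normalization did not apply to $K$. If $K$ is looped, take $R=\alpha I$ with $\alpha\in\R\setminus\Delta$. If not, then $0\notin\Delta$, and we take $R=0$.

(c) $W\cap K=\{c\}$. The equation is $R(c,c)=\lambda$. If $c$ has no loop in $G_\lambda$, then $R_0(c,c)=0=\lambda$, and $R_0$ will do. Otherwise the loop is weak, so $\cA(c,c)\neq0$. If $\cA(o,o)\neq0$, choose the other three entries to match the trace and determinant of $R_0$. If $\cA(o,o)=0$, then some real $2\times2$ matrix of trace $\lambda$ avoids $\Delta$, because (L3) fails. Choose the off-diagonal entries to match its determinant. \carre

The next lemma is the main step for cells of higher dimension. A spanning tree records only that $\lambda$ need not be an eigenvalue of the cell. In a looped reciprocal cell, it also lets us move the whole spectrum to any real point.

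\begin{lem}\label{recip}
Let $K$ be looped and reciprocal, and let $W$ be grounded at $K$. For every $\alpha\in\R$, some $R\in L_K$ has characteristic polynomial $(s-\alpha)^{|K|}$.
\end{lem}

\textbf{Proof.} By reciprocity, the graph induced on $W\cap K$ can be viewed as undirected. Let $W_1,\dots,W_t$ be its components that contain no outlet, and let $W_0$ be the union of the other components.

Take a spanning tree of chosen links. Contract each $W_i$, $i\geq1$, to a point $i$, and contract the rest of $K\cup\{g\}$ to a point $0$. The resulting graph is connected.

Every link of a vertex $c\in W\cap K$ becomes a loop under this contraction. Indeed, if $c\in W_0$, both ends go to $0$. If $c\in W_i$ with $i\geq1$, the link either lies in $W_i$ or joins $K\setminus W$ to $g$.

Choose a spanning tree of the contracted graph and root it at $0$. Renumber $W_1,\dots,W_t$ so that each $i$ is larger than its parent. The edge from $i$ to its parent is a link $\{u_i,w_i\}$ with $u_i\in W_i$, chosen by a vertex $b_i\in K\setminus W$. The vertices $b_i$ are distinct. Moreover, either $w_i\in W_{i'}$ with $i'<i$, or $w_i=g$ and $b_i$ is an outlet.

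Call the vertices $u_i$ and the outlets in $W\cap K$ \emph{roots}. Every component of $W\cap K$ contains a root. For each non-root $c\in W\cap K$, let $p(c)$ be the next vertex on a shortest path in $W\cap K$ from $c$ to the set of roots. With $e_g=0$, define $R$ by
\begin{align*}
Re_{u_i}&=\lambda e_{u_i}-(\lambda-\alpha)^2e_{b_i},\\
Re_{b_i}&=(2\alpha-\lambda)e_{b_i}+e_{u_i}-e_{w_i},\\
Re_c&=\alpha e_c+(\lambda-\alpha)e_{p(c)}\quad(c\in W\cap K\text{ not a root}),
\end{align*}
and $Re_c=\alpha e_c$ for all remaining $c$.

This matrix respects the fixed zeros, because $K$ is looped and reciprocity supplies the edges $(u_i,b_i)$. Each non-outlet column satisfies (\ref{loc}) by inspection. Thus $R\in L_K$.

Give level $i$ to the vertices of $W_i$ and to $b_i$. In the graph of $R$, the edges $(b_i,w_i)$ lower the level, and the other non-loop edges preserve it. The edges $(c,p(c))$ lower the distance to the roots. Hence the only cycles, apart from loops, are the pairs $\{u_i,b_i\}$. So $R$ is permutation similar to a block triangular matrix with diagonal blocks $[\alpha]$ and
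\[
\begin{bmatrix}\lambda&1\\-(\lambda-\alpha)^2&2\alpha-\lambda\end{bmatrix}.
\]
The latter has trace $2\alpha$ and determinant $\alpha^2$. \carre

We can now prove the main theorem.

\begin{thm}\label{main}
(i) For every network and every $\Delta$, if no $G_\lambda$ with $\lambda\in\Delta$ has a grounded fort, then the network is $\Delta$-SSC.

(ii) Assume (H), and let each cell $K$ satisfy at least one of the following:
\begin{itemize}
\item[] (C1) $|K|=1$;
\item[] (C2) $|K|=2$, and $\Delta$ is closed;
\item[] (C3) $K$ is looped and reciprocal, and $\R\not\subseteq\overline{\Delta}$;
\item[] (C4) $K$ is looped, and $\Delta$ is bounded.
\end{itemize}
Then the network is $\Delta$-SSC if and only if no $G_\lambda$ with $\lambda\in\Delta\cap\R$ has a grounded fort.
\end{thm}

\textbf{Proof.} Part (i) follows from Lemma~\ref{support}.

For sufficiency in (ii), let $\lambda\in\Delta$ be nonreal. By (H), there is a nonzero real $\mu\in\Delta$. The graphs $G_\lambda$ and $G_\mu$ have the same edges. Every strong edge of $G_\mu$ is strong in $G_\lambda$, since no real matrix has trace $\lambda$. Thus a grounded fort of $G_\lambda$ is also one of $G_\mu$, and (i) applies.

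For necessity, let $W$ be a grounded fort of $G_\lambda$ with $\lambda\in\Delta\cap\R$. By Lemma~\ref{glue}(ii), it suffices to show that every cell is realizable. Lemma~\ref{small} covers (C1) and (C2). For (C3), apply Lemma~\ref{recip} with $\alpha\in\R\setminus\overline{\Delta}$, and then Lemma~\ref{glue}(iii).

For (C4), let $Y$ be a real nonsingular matrix given by Lemma~\ref{tree}. Since $K$ is looped, $\lambda I+\theta Y\in L_K$ for every real $\theta$. All eigenvalues of this matrix tend to infinity as $\theta\to\infty$. It therefore avoids $\overline{\Delta}$ for large $\theta$, and Lemma~\ref{glue}(iii) applies. \carre

\begin{ex}\label{limit}
Reciprocity cannot be dropped from (C3). Let $\Delta=\{\Re z\geq0\}$. Take a cell with edges $1\to2\to3\to4\to1$, an unconstrained scalar node $\rho$, and edges from $2$ and $4$ to $\rho$. Add four inputs with out-neighbor sets $\{2\}$, $\{4\}$, $\{1,\rho\}$, and $\{3,\rho\}$. All these edges are strong, and all diagonal entries are $?$.

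The only fort is $\{1,3,\rho\}$. It is grounded, since each vertex of the cycle can link its successor to $g$. However, (\ref{pbh}) with this support forces $A(1,1)=A(3,3)=\lambda\geq0$. The matrix $A[K]-\lambda I$ would then be Hurwitz, with a characteristic polynomial of the form $s^2(s-a)(s-b)-d$. This is impossible, because the coefficient of $s$ is zero. So the network is $\Delta$-SSC.
\end{ex}

\subsection{Arbitrary Subsystems and Countable Real Sets}\label{countable}

For countable real $\Delta$, all restrictions on the cells can be removed. The criterion involves at most two further selection tests.

Let $\lambda\in\Delta$ be real and nonzero, let $W$ be a fort of $G_\lambda$, and let $c$ lie in a cell $K$. Let $E_c$ be the set of link vectors of $c$, formed with $O_0(c)$ in place of $O_\lambda(c)$. If $c\in W$ is not an outlet, put $d_c=e_j$ for some $j\in O_0(c)\cap W\cap K$. Such a $j$ exists by Lemma~\ref{glue}(i). Otherwise put $d_c=0$. The columns of a matrix in $L_K$ then range independently over the sets
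\begin{equation}
\lambda d_c+\operatorname{span}_\R E_c,\qquad c\in K. \label{param}
\end{equation}

For $\varepsilon\in\{0,-1\}$, call $W$ \emph{$\varepsilon$-regular} if, in every cell $K$, one can choose a vector from each set $E_c\cup\{d_c-\varepsilon e_c\}$ so as to obtain a basis of $\R^K$. By (\ref{param}) and the selection principle, this holds exactly when each $L_K$ contains a matrix without the eigenvalue $\varepsilon\lambda$. In particular, the choice of $d_c$ is immaterial.

This is again a graph condition. Up to scaling, the nonzero candidates are $e_j$, $e_j-e_{j'}$, and $e_j+e_{j'}$. They represent the half-edges, positive edges, and negative edges of a signed graph on $K$. A choice is a basis exactly when each component is a tree plus one half-edge, or a tree plus one edge closing a cycle with an odd number of negative edges \cite{Zas}.

\begin{thm}\label{count}
Let $\Delta\subseteq\R$ be finite or countably infinite. An arbitrary network fails to be $\Delta$-SSC if and only if there are $\lambda\in\Delta$ and a grounded fort $W$ of $G_\lambda$ such that either $\lambda=0$, or $W$ is $\varepsilon$-regular for each $\varepsilon\in\{0,-1\}$ with $\varepsilon\lambda\in\Delta$.

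In particular, for real $\mu$, a network is $\{\mu\}$-SSC if and only if $G_\mu$ has no grounded fort.
\end{thm}

\textbf{Proof.} Suppose that (\ref{pbh}) holds. Since $\lambda$ is real, we may take $\nu$ real. Its support $W$ is a grounded fort. With $D$ as in the proof of Lemma~\ref{support}, the matrix $A'=DAD^{-1}$ lies in $\cS$ and satisfies $\mathbf{1}_W^TA'=\lambda\mathbf{1}_W^T$. Hence $A'[K]$ lies in $L_K$ and avoids $\Delta$, for every cell $K$. This gives the required regularity.

Conversely, take $\lambda$ and $W$ as in the statement, and fix a cell $K$. We claim that, for each $s\in\Delta$, the polynomial $R\mapsto\det(R-sI)$ is not identically zero on $L_K$.

First let $s=\lambda$. Column $c$ of $R-\lambda I$ ranges over all real vectors in $T_c$, except when $\cA(c,c)=0$ and $\lambda\neq0$. In that case, it ranges over those whose entry $c$ equals $-\lambda$. This slice is nonempty and misses the origin, so it still spans $T_c$. The claim follows from Lemma~\ref{tree} and the selection principle.

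If $\lambda\neq0$ and $s\in\{0,-\lambda\}$, the claim is the assumed regularity.

Finally, let $s\notin\{0,\lambda,-\lambda\}$. If $\lambda=0$, use $R=0$. Otherwise use $R=\lambda P$, where $P$ has the columns $d_c$. Every power of $P$ has columns that are zero or unit vectors, so $P$ has finitely many distinct powers. Its real eigenvalues therefore lie in $\{0,1,-1\}$. This proves the claim.

The matrices in $L_K$ with an eigenvalue in $\Delta$ thus form a countable union of null sets. Lemma~\ref{glue} completes the proof. \carre

\subsection{Exactness of the Coloring Process}

For small or full cells, there is no need to search through the forts.

\begin{thm}\label{color}
(i) For every network and every $\Delta$, if $G_\lambda$ is colorable for all $\lambda\in\Delta$, then the network is $\Delta$-SSC.

(ii) Assume (H). Let each cell satisfy (C1) or (C2), or be full with $\R\not\subseteq\overline{\Delta}$. Then the network is $\Delta$-SSC if and only if $G_\lambda$ is colorable for all $\lambda\in\Delta\cap\R$. For fixed $\Delta$, this can be tested in time $O(N+M+E)$, where $E$ is the number of entries $*$ and $?$ in $\cQ$.
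\end{thm}

\textbf{Proof.} A grounded fort stays white throughout the process. Rule (R1) cannot be the first to color one of its vertices, by the definition of a fort. Neither can (R2), because each cell that meets the fort has an outlet. Since full cells are looped and reciprocal, Theorem~\ref{main} now gives (i) and sufficiency in (ii).

Suppose that the process stops in $G_\lambda$, $\lambda\in\Delta\cap\R$, with a nonempty white set $W$. Since (R1) does not apply, $W$ is a fort. Since (R2) changes no color, each cell that meets $W$ has an outlet. Cells satisfying (C1) or (C2) are therefore realizable by Lemma~\ref{small}.

Let $K$ be full. We show that $W$ is grounded at $K$. If $W\cap K=\emptyset$, let each $c$ choose $\{c,g\}$. Otherwise take an outlet $o$ and a vertex $u\in W\cap K$. Let $\sigma$ exchange $o$ and $u$ and fix the other vertices. Let $c$ choose $\{\sigma(c),g\}$ if this is one of its links. If it is not, then $c$ is a non-outlet and $\sigma(c)\in W\setminus\{u\}$, so $c$ can choose $\{\sigma(c),u\}$. Now $u$ is attached to $g$, and every other vertex is attached to $g$ or $u$. This is a spanning tree.

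Lemmas~\ref{recip} and~\ref{glue} show that $K$ is realizable and that the network is not $\Delta$-SSC.

For the running time, the cells are found in linear time, and at most three graphs are tested. Maintain the number of white out-neighbors of each vertex, and the number of edges from each cell to white vertices outside it. Each edge is updated once, when its head turns black. A vertex is inspected once, when its count reaches one, and a cell once, when its count reaches zero. \carre

\subsection{Comparison to Existing Results}\label{compare}

For $\Delta=\C$ there are no cells, and Theorem~\ref{color} reduces to the two-graph criterion of \cite{JWTC}.

The test of \cite{MKJ} uses the \emph{$\Delta$-network graph}, which has one node per subsystem. The loop at $i$ is strong, weak, or absent according as $f(i)$ is $*$, $?$, or $0$. For $i\neq j$, there is an edge $(i,j)$ if the coupling pattern $\cA_{ji}$ is nonzero. This edge is strong if all matrices in $\cP(\cA_{ji})$ have full row rank. The control subsystems form a \emph{zero forcing set} if, starting with them black, (R1) colors all nodes. Theorem~1 of \cite{MKJ} states that the network is then $\Delta$-SSC. The next result shows that Theorem~\ref{color}(i) contains this statement. If some $f(k)=0$, the reduction of Section~\ref{prelim} is made first.

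\begin{pro}\label{dom}
If the control subsystems form a zero forcing set of the $\Delta$-network graph, then $G_\lambda$ is colorable for all $\lambda\in\Delta$.
\end{pro}

\textbf{Proof.} Let $W$ be the final white set in $G_\lambda$. By (R1) at the inputs, $W$ misses the control subsystems. Suppose that node $i$ forces node $j$, that $W$ misses all previously colored nodes, and that $W$ meets $V_j$.

If $i=j$, then $f(i)=*$, and no edge leads from $V_i$ to $W\setminus V_i$. Among the cells in $V_i$ that meet $W$, take the last in a topological order. Rule (R2) applies to it, a contradiction.

If $i\neq j$, then either $i$ was already colored, or $\lambda=0$ and $\cA[V_i]=0$. So all edges from $V_i$ into $W$ end in $V_j$. Since $W$ is a fort, each column of $\cA_{ji}$ can be realized with sum zero on $W\cap V_j$. This contradicts full row rank.

By induction, $W$ misses every node. \carre

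\begin{ex}
The gain can be unbounded. Let $\Delta=\{\Re z\geq0\}$. Take a chain of $m$ oscillators, with vertices $(p_i,v_i)$, pattern $\left[\begin{smallmatrix}0&*\\ *&*\end{smallmatrix}\right]$, and strong edges $p_i\to v_{i\pm1}$. Let $v_i$ also have strong edges to both vertices of a second-order filter $F_i$, whose pattern consists of $?$ entries. All $2m$ subsystems are known to be stable.

Actuating the first oscillator suffices. Rule (R2) colors the filters. Then $p_i$ forces $v_{i+1}$, and $v_{i+1}$ forces $p_{i+1}$, for $i=1,\dots,m-1$.

In the $\Delta$-network graph, all couplings are weak, so a node can only be forced by itself. Two adjacent unactuated oscillators are never colored. The test of \cite{MKJ} thus needs at least $\lfloor m/2\rfloor$ control subsystems. The test of \cite{JWTC}, which does not use stability, needs at least $m$, because each unactuated $F_i$ is a fort.
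\end{ex}

\begin{ex}
Theorem~2 of \cite{MKJ} states that its zero forcing condition is necessary for an N1DS whenever $\Delta\cap\R\neq\emptyset$. Let $\Delta=\C$, actuate node $1$, and take
\[
A=\begin{bmatrix}0&0&0\\ a&0&0\\ b&0&c\end{bmatrix},\qquad abc\neq0.
\]
The controllability matrix has determinant $abc$, so the network is $\C$-SSC. Yet all loops of the $\C$-network graph are weak, and node $1$ has two white out-neighbors, so no force is possible. The statement therefore fails in this generality, because that graph discards the diagonal of the pattern. Theorem~\ref{color}(ii) gives the correct criterion under (H), and Theorem~\ref{phase} below gives it in all other cases.
\end{ex}

\subsection{Nonreal Modes}

If (H) fails, then $\Delta\cap\R\subseteq\{0\}$, and nonreal modes must be examined directly. We do this when all cells are single vertices, as in an N1DS. The constraint at a cell $\{v\}$ is then void if $0\notin\Delta$, and it means $A(v,v)\neq0$ otherwise. We absorb it into the pattern, so that $\cS=\cP(\cA)$ and there are no cells.

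For nonreal $\lambda$, let $q(\lambda)$ be the least positive integer $q$ with $\lambda^q\in\R$, or $\infty$ if there is none. Write $\mathbb{Z}_q$ for the integers modulo $q$, with $\mathbb{Z}_\infty=\mathbb{Z}$.

Take a nonempty $W\subseteq V$ and a labeling $\phi:W\to\{1,\dots,N\}\times\mathbb{Z}_q$. The \emph{list} of $c\in V\cup U$ has one item with label $\phi(j)$ for each $j\in W$ with $\cQ(j,c)\neq0$. This item is \emph{marked} if $\cQ(j,c)=*$. If $c\in W$, the list has one more marked item, with label $\phi(c)+(0,1)$.

\begin{deff}
The pair $(W,\phi)$ is a \emph{$q$-phased fort} if, for each marked item of each list, the other items of that list include one with the same label, or two whose labels differ from each other.
\end{deff}

\begin{thm}\label{phase}
Let $\Delta\cap\R\subseteq\{0\}$, and let all cells be single vertices, absorbed as above. The network is $\Delta$-SSC if and only if there is no $q(\lambda)$-phased fort for any nonreal $\lambda\in\Delta$ and, when $0\in\Delta$, the graph $G_0$ has no fort.
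\end{thm}

\textbf{Proof.} The case $\lambda=0$ follows from Lemmas~\ref{support} and~\ref{glue}. Fix a nonreal $\lambda$ and a vector $\nu\neq0$ with support $W$. The columns of $[A\ \ B]$ can be chosen independently.

Column $c$ of (\ref{pbh}) is a real linear relation among nonzero complex numbers. These are $\nu(j)$ for the ordinary items in the list of $c$, and $\lambda\nu(c)$ for the extra item. The marked items must have nonzero coefficients, and any such relation can be scaled so that the extra item has coefficient $-1$.

A real vector space is not a finite union of proper subspaces. Hence such a relation exists if and only if each marked number lies in the real span of the other numbers. In the plane, this means that the others include one on the same line through $0$, or two on different lines.

These lines form the uncountable group $\Gamma=\C^\times/\R^\times$, in which $\lambda$ has order $q=q(\lambda)$. Choose $z_1,\dots,z_N$ in distinct cosets of the subgroup generated by $\lambda$. The map $(a,k)\mapsto z_a\lambda^k$ embeds $\{1,\dots,N\}\times\mathbb{Z}_q$ in $\Gamma$, and it turns addition of $(0,1)$ into multiplication by $\lambda$. So a $q$-phased fort yields a solution of (\ref{pbh}). Conversely, the lines of the nonzero entries of any solution meet at most $N$ cosets. They therefore lie in the image of such a map, and they define a $q$-phased fort. \carre

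\subsection{Computational Complexity}

By Theorem~\ref{color}, the problem takes linear time for N1DSs under (H), and for nodes of order at most two when $\Delta$ is standard. We now show that both results are sharp unless $\mathrm{P}=\mathrm{NP}$. The reductions start from satisfiability of formulas in conjunctive normal form, which is NP-complete \cite{Cook}. They use only scalar control subsystems, so they lie within the input model of \cite{MKJ}.

\begin{thm}\label{hard}
(i) Fix a standard $\Delta$. Deciding $\Delta$-SSC is coNP-complete for networks in which every subsystem is constrained and is either scalar or has the pattern
\begin{equation}
\begin{bmatrix}?&0&*\\ 0&?&*\\ *&*&?\end{bmatrix}. \label{gadget}
\end{equation}

(ii) Fix a $\Delta$ that violates (H). Deciding $\Delta$-SSC is coNP-hard for N1DSs with no constrained subsystem. If $\Delta$ is the imaginary axis, this problem is coNP-complete.
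\end{thm}

\textbf{Proof.} (i) By Theorem~\ref{main}, a fort together with its spanning trees certifies failure. So the problem is in coNP.

Given a formula, create for each variable a subsystem with pattern (\ref{gadget}) and vertices $(x_i,\bar x_i,h_i)$. The first two represent its literals. Add a scalar node $\rho$, an edge $h_i\to\rho$ for each $i$, and edges from $\rho$ to $x_1$ and $\bar x_1$. For each $i$, add a control node with an edge to $h_i$. For each clause, add a control node with edges to $\rho$ and to the literals of the clause.

All these edges are strong, and all diagonal entries are $?$. Thus $G_\lambda$ does not depend on $\lambda$. The class $\cS$ is nonempty, since it contains a small perturbation of $\alpha I$ for $\alpha\in\R\setminus\Delta$.

Let $W$ be a grounded fort. It contains no control node, and hence no $h_i$. If it contains a literal, then the cell of that literal has an outlet, which requires $\rho\in W$. So $\rho\in W$ in every case. The clause nodes then force $W$ to contain a literal of each clause. If both $x_i$ and $\bar x_i$ were in $W$, each would have $\{h_i,g\}$ as its only link, and no spanning tree could be chosen. Hence the formula is satisfiable.

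Conversely, given a satisfying assignment, let $W$ consist of $\rho$ and the true literals. The vertices $h_i$, the node $\rho$, and the clause nodes each have at least two edges into $W$. A true literal has only its weak loop, and the remaining vertices have no edge into $W$. So $W$ is a fort.

In the cell of variable $i$, let the true literal link $h_i$ to $g$. Let the outlet $h_i$ link the true literal to $g$, and let the false literal link itself to $g$. Each scalar node can link itself to $g$, because $\rho$ is an outlet and the others lie outside $W$. Thus $W$ is grounded. By Theorem~\ref{main}, the network is $\Delta$-SSC exactly when the formula is unsatisfiable.

(ii) Here $\Delta$ contains a nonreal number, and $\Delta\cap\R\subseteq\{0\}$. All diagonal entries will be $0$. Write $[v\mid Z]$ for a control node with a strong edge to $v$ and weak edges to the nodes of $Z$. In (\ref{pbh}), $\nu$ vanishes on the control nodes. The column of $[v\mid Z]$ can therefore be satisfied exactly when $\nu(v)$ lies in the real span of $\{\nu(z)\mid z\in Z\}$.

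The unactuated nodes are $p_0,p_1,p_2$, three nodes $x_i,\bar x_i,z_i$ for each variable, and two nodes $y_\gamma,y'_\gamma$ for each clause $\gamma$. The nodes $p_0$, $p_1$, and $y'_\gamma$ each have a single outgoing edge, which is strong:
\[
p_0\to p_1,\qquad p_1\to p_2,\qquad y'_\gamma\to y_\gamma.
\]
Every other unactuated node has just two outgoing edges, which are weak and lead to $p_0$ and $p_1$. The control nodes are:
\begin{itemize}
\item $[v\mid p_1,p_2]$ for each unactuated $v\notin\{p_1,p_2\}$;
\item $[x_i\mid p_0]$, $[\bar x_i\mid p_1]$, $[x_i\mid z_i]$, and $[\bar x_i\mid z_i]$ for each $i$;
\item $[y_\gamma\mid\text{literals of }\gamma]$ and $[p_0\mid y_\gamma,y'_\gamma]$ for each $\gamma$.
\end{itemize}

Suppose that (\ref{pbh}) holds with $\lambda\in\Delta$ and $\nu\neq0$. Then $\nu(p_1)$ and $\nu(p_2)$ equal $\lambda\nu(p_0)$ and $\lambda^2\nu(p_0)$, up to nonzero real factors. By the first group of control nodes, they cannot both vanish. Hence $\nu(p_0)\neq0$ and $\lambda\neq0$. So $\lambda$ is nonreal, and $\nu(p_0),\nu(p_1)$ are independent over $\R$.

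If $\nu(x_i)$ and $\nu(\bar x_i)$ were both nonzero, the second group would put $\nu(p_0)$ and $\nu(p_1)$ on the line of $\nu(z_i)$. So at most one of them is nonzero. The entries $\nu(y_\gamma)$ and $\nu(y'_\gamma)$ vanish together, so $[p_0\mid y_\gamma,y'_\gamma]$ forces $\nu(y_\gamma)\neq0$. Then $\nu$ is nonzero at some literal of $\gamma$. The formula is therefore satisfiable.

Conversely, take a satisfying assignment and a nonreal $\lambda\in\Delta$. Put $\nu(p_k)=\lambda^k$. Give $(x_i,\bar x_i,z_i)$ the values $(1,0,1)$ if variable $i$ is true, and $(0,\lambda,\lambda)$ otherwise. Let $\nu(y_\gamma)$ be the value at a true literal of $\gamma$, let $\nu(y'_\gamma)=\nu(y_\gamma)/\lambda$, and let $\nu$ vanish on the control nodes.

All span conditions hold. The columns of $p_0$, $p_1$, and $y'_\gamma$ are satisfied with weight one. The columns of the other unactuated nodes can be satisfied because $1$ and $\lambda$ span $\C$ over $\R$. Hence the network is not $\Delta$-SSC.

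On the imaginary axis, $q(\lambda)=2$ for all $\lambda\neq0$. By Theorem~\ref{phase}, a fort of $G_0$ or a $2$-phased fort certifies failure, so the problem is in coNP. \carre

\section{Conclusions}\label{concl}

We obtained necessary and sufficient conditions for modal strong structural controllability in three settings. These are networks whose cells satisfy (C1)--(C4) under (H), arbitrary networks with countable real $\Delta$, and N1DSs with arbitrary $\Delta$. For stabilizability, a two-rule coloring process is exact when the stable subsystems are unstructured or of order at most two, while third-order subsystems already make the problem coNP-hard.

Two cases remain open. One is an exact graph condition for stabilizability when a cell with three or more vertices is not both looped and reciprocal. The other is the case in which (H) fails and some cell has more than one vertex.

\end{document}
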